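\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ret}{ret}

\begin{document}

\begin{center}
{\Large\bf Sharp Goodness-of-Fit Tests for Gibbs Measures:\\[1mm]
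Detection Boundary, Limiting Power\\[1mm] and Large Deviations}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent From $n$ symbols of one trajectory we test a H\"older Gibbs measure on a full shift, with Jacobian $J_0$, against all Gibbs measures in a H\"older ball around it whose relative entropy is at least $\delta_n\to0$. The null measure and the ball have the same H\"older parameter $\theta\in(0,1)$. We show that the problem is governed by the root $s$ of the pressure equation $P(s\log J_0)=2s\log(1/\theta)$. The detection boundary is $\delta_n\asymp n^{-(2-2s)/(2-s)}$. On this boundary we find the exact limit of the best worst-case power among all tests, in terms of a convex extremal problem. Under a non-lattice condition, the value of that problem is asymptotic to a constant times a power of $\delta_n$. Above the boundary we find the logarithmic asymptotics of the Neyman-Pearson, Min-Max and least favorable Bayesian errors. Their form changes at $\delta_n\asymp n^{-(1-s)}$. We obtain exact constants on both sides of this transition, and the order of the Min-Max exponent at the transition itself.

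\vspace{0.3cm}
\noindent\textbf{Keywords:} Decision Theory, Goodness-of-Fit, Min-Max Hypotheses Test, Least Favorable Prior, Large Deviations, Thermodynamic Formalism, Gibbs Probabilities, Renewal Theorem.

\vspace{0.2cm}
\noindent\textbf{2020 Mathematics Subject Classification:} 62C20, 62G10, 62M07, 37D35, 60F10.
\end{abstract}

\section{Introduction}\label{Intro}

A statistician has a model $\mu_0$ for a time series and wants to know whether the model is correct. If the only competitor is a second known Gibbs measure, the answer is read from a Birkhoff sum of the log-likelihood, and the errors decay at a rate given by a pressure function. Usually, however, the competitor is not known. One must then guard against an infinite-dimensional family of measures, which are mutually singular and may be very close to $\mu_0$. How small a departure from $\mu_0$ can be detected with $n$ observations? What is the best test, and how fast do its errors go to zero? These are the questions of this work.

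Let $\Omega=\{1,\dots,d\}^{\mathbb N}$, $d\ge2$, with the shift $\sigma$. The cylinder of a word $w$ is $[w]$, and $|w|$ is its length. For a function $g$, let $\var_k g$ be its largest oscillation on a cylinder of length $k$. We fix $\theta\in(0,1)$ and put $\|g\|_\theta=\|g\|_\infty+\sup_{k\ge0}\theta^{-k}\var_kg$. The \emph{pressure} of $g$ is
\[
P(g)=\sup\Big\{h(\nu)+\int g\,d\nu\ \Big|\ \nu\text{ is a shift invariant probability}\Big\},
\]
where $h$ is the entropy. A \emph{Jacobian} is a function $J>0$ such that $\|\log J\|_\theta<\infty$ and $\sum_aJ(ay)=1$ for all $y\in\Omega$. Its \emph{Gibbs probability} $\mu_J$ is the equilibrium probability of $\log J$. We refer to \cite{PP} for this material.

Ferreira, Lopes and Lopes \cite{FLL} studied the Neyman-Pearson, Min-Max and Bayesian tests between two fixed Gibbs probabilities, within classes of threshold tests. Denker, Lopes and Lopes \cite{DLL} developed the decision theory of such pairs further. For general ergodic alternatives there are consistent tests, without rates \cite{RR}. For identity testing of finite Markov chains there are bounds on the sample size \cite{DDG,WK}. We know of no earlier determination of the detection boundary for a H\"older class of Gibbs probabilities, even of its exponent.

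The closest results concern independent data or Gaussian white noise. The Min-Max theory of nonparametric tests is due to Ingster (see \cite{IS}). Ermakov found the exact limiting power for Sobolev ellipsoids \cite{Er90} and studied small error probabilities \cite{Er22}. Rates that depend on the null density are given in \cite{BW}. For testing uniformity against a H\"older ball, Kim \cite{Kim} obtained the two regimes of the error probability up to constants. Sharp constants for uniformity on a large finite alphabet are in \cite{GP}.

Three features separate our problem from those. First, $\mu_0$ is in general multifractal, so the relevant cylinders have different lengths and the exponent depends on $\mu_0$. The pressure equation that results is of the type known for the quantization dimension \cite{LM}. Second, each symbol is both a response and a part of the context of later symbols. When $\theta$ is close to $1$, most of the relevant cylinders may never be visited, so the counts in individual cylinders have no Gaussian approximation. Third, the H\"older ball is not given by constraints on squared coefficients in an orthonormal basis, and the extremal problem has to be posed for covariance kernels.

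Some ideas are borrowed. Product priors and the duality between priors and quadratic tests come from \cite{Er90,IS}. Treating a degenerate quadratic statistic as a martingale is the method of \cite{Hall}, and the use of truncation to reach sharp error exponents appears in \cite{GP}. Bracketing followed by a renewal theorem is familiar from spectral asymptotics on fractals \cite{KL}.

Section \ref{HypoTest} describes the tests and states Theorems A, B and C. Section \ref{LDP} collects estimates on Gibbs probabilities. The extremal problem is analyzed in Section \ref{Ext}. Large separations are treated in Section \ref{Large}. For small separations, the test is built in Section \ref{NP}, and Section \ref{Bayes} proves its optimality by a Bayesian argument. Section \ref{MinMax} derives the Min-Max results and Section \ref{Example} contains an example.

\section{Preliminaries on Composite Hypotheses Tests}\label{HypoTest}

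Fix a Jacobian $J_0$ and a number $L>0$. From now on $\mu=\mu_0=\mu_{J_0}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Consider the ball of Jacobians and the relative entropy
\[
\B=\{J\mid \var_k\log(J/J_0)\le L\theta^k\text{ for all }k\ge0\},\qquad
D(J)=\int\log\frac{J}{J_0}\,d\mu_J .
\]
For $\delta>0$ the hypotheses are
\begin{enumerate}
\item[] $H_0$: the process is described by $\mu$;
\item[] $H_1(\delta)$: the process is described by $\mu_J$, for some $J\in\B$ with $D(J)\ge\delta$.
\end{enumerate}
A \emph{test} is any function $\Psi$ from words of length $n$ to $[0,1]$, the probability of rejecting $H_0$. Its \emph{size} is $\int\Psi\,d\mu$, and its \emph{type II error} at $J$ is $\int(1-\Psi)\,d\mu_J$. We study three quantities.
\begin{itemize}
\item The \emph{Neyman-Pearson error} $\beta_n(\alpha,\delta)$ is the infimum, over tests of size at most $\alpha$, of the largest type II error on $H_1(\delta)$.
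\item The \emph{Min-Max risk} $R_n(\delta)$ is the infimum, over tests, of the maximum of the size and the largest type II error.
\item Give $H_0$ and $H_1$ fixed probabilities $\pi_0,\pi_1>0$. The \emph{least favorable Bayes risk} $B_n(\delta)$ is the supremum, over priors on $H_1(\delta)$, of the smallest mean probability of a wrong decision.
\end{itemize}

The function $t\mapsto P(t\log J_0)$ decreases from $\log d$ to $0$ on $[0,1]$. Hence there is a unique $s\in(0,1)$ with
\begin{equation}\label{bowen}
P(s\log J_0)=2s\log(1/\theta).
\end{equation}
Let $\LL g(y)=\sum_aJ_0(ay)g(ay)$ be the Ruelle operator. The linearization of $\B$ at $J_0$ is
\[
\F=\{f\mid \LL f=0,\ \var_kf\le L\theta^k\text{ for all }k\ge1\}.
\]
The constants in our results come from the extremal problem
\begin{equation}\label{gamma}
\Gamma(\rho)^2=\inf\Big\{\iint\langle f,f'\rangle^2\,d\pi(f)\,d\pi(f')\ \Big|\ \int\|f\|^2\,d\pi(f)\ge\rho\Big\},
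\end{equation}
where $\pi$ ranges over the finitely supported probabilities on $\F$. A potential is \emph{non-lattice} if it is not cohomologous to a function with values in a discrete subgroup of $\mathbb R$.

\begin{thmA}
As $\rho\to0$, we have $\Gamma(\rho)\asymp\rho^{(2-s)/(2-2s)}$. If $\log J_0+2\log\theta$ is non-lattice, then $\Gamma(\rho)\sim\kappa\,\rho^{(2-s)/(2-2s)}$ for a constant $\kappa=\kappa(J_0,\theta,L)\in(0,\infty)$.
\end{thmA}

We call a sequence $\delta_n\to0$ \emph{small} if $n^{1-s}\delta_n\to0$, and \emph{large} if $n^{1-s}\delta_n\to\infty$. Set
\begin{equation}\label{un}
u_n=\frac{n\,\Gamma(2\delta_n)}{\sqrt2}\quad\text{if $\delta_n$ is small},\qquad
u_n=\sqrt{2n\delta_n}\quad\text{if $\delta_n$ is large}.
\end{equation}
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Our main result says that the optimal errors behave like those for testing $N(0,1)$ against $N(u_n,1)$.

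\begin{thmB}
Let $\delta_n\to0$ be either small or large.
\begin{enumerate}
\item[(i)] If $u_n\to u\in[0,\infty)$, then $\beta_n(\alpha,\delta_n)\to\Phi(z_\alpha-u)$ for every $\alpha\in(0,1)$.
\item[(ii)] Suppose that $u_n\to\infty$, that $\limsup\alpha_n<1$, and that $u_n^{-2}\log\alpha_n\to-r^2/2$ with $0\le r<1$. Then
\[
\lim_{n\to\infty}\frac1{u_n^2}\log\beta_n(\alpha_n,\delta_n)=-\frac{(1-r)^2}{2}.
\]
\end{enumerate}
\end{thmB}

The case $r=0$ is a composite version of Stein's Lemma. The next theorem gives the analogue of Chernoff's information.

\begin{thmC}
Let $\delta_n\to0$ be either small or large. If $u_n\to u<\infty$, then
\[
R_n(\delta_n)\to\Phi(-u/2),\qquad B_n(\delta_n)\to\inf_{x\in\mathbb R}\,[\pi_0\Phi(-x)+\pi_1\Phi(x-u)].
\]
If $u_n\to\infty$, then $\log R_n(\delta_n)\sim\log B_n(\delta_n)\sim-u_n^2/8$.

Moreover, for every sequence $\delta_n\to0$ such that $n^{(2-2s)/(2-s)}\delta_n\to\infty$,
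\begin{equation}\label{order}
-\log R_n(\delta_n)\asymp\min\big\{\,n\delta_n,\ n^2\delta_n^{(2-s)/(1-s)}\big\}.
\end{equation}
\end{thmC}

\begin{rmk}
The detection boundary is therefore $\delta_n\asymp n^{-(2-2s)/(2-s)}$. Unless $J_0\equiv1/d$, strict convexity of the pressure gives $P(s\log J_0)<(1-s)\log d$. So the probability of maximal entropy has the largest $s$, and every other null hypothesis can be tested at a polynomially faster rate. When $\delta_n\asymp n^{-(1-s)}$, formula \eqref{order} gives $-\log R_n\asymp n^s$. We do not determine the constant in that window.
\end{rmk}

\section{Preliminaries on Gibbs Probabilities and Large Deviations}\label{LDP}

The letters $c,C$ denote positive constants that depend on $J_0,\theta,L$. To $J,J'\in\B$ we associate $f=J/J_0-1$ and $f'=J'/J_0-1$, so that $\LL f=\LL f'=0$. The Ruelle operator of $J$ is $\LL_Jg=\LL((1+f)g)$. The set $\B$ is compact in the uniform norm, and $D$ is continuous on it and vanishes only at $J_0$. We use the standard estimates
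\begin{gather}
\mu[w]\asymp\prod_{i<|w|}J_0(\sigma^i(wy)),\qquad \mu[vw]\asymp\mu[v]\,\mu[w],\label{gibbs}\\
\Big\|\LL_J^kg-\int g\,d\mu_J\Big\|_\infty\le C\vartheta^k\|g\|_\theta\qquad(J\in\B),\label{gap}
\end{gather}
with $\vartheta<1$ (see \cite{PP}, and \cite{St} for the uniformity in $J$). Since $\|f\|_\theta\le C$, we have $|f|\ge\|f\|_\infty/2$ on a cylinder of length $O(1+|\log\|f\|_\infty|)$. Hence, for some $\gamma>0$,
\begin{equation}\label{interp}
\|f\|_\infty\le C\|f\|^\gamma .
\end{equation}

\begin{lemma}\label{expand}
Uniformly for $J,J'\in\B$ and $|z|\le1$, as $\eta=\|f\|+\|f'\|\to0$,
\[
P\Big(\log J+z\log\frac{J'}{J_0}\Big)=z\langle f,f'\rangle+\frac{z(z-1)}2\|f'\|^2+o(\eta^2).
\]
Also, $D(J)=(\frac12+o(1))\|f\|^2$ as $\|f\|\to0$.
\end{lemma}

\begin{proof}
Let $p$ be the pressure on the left and $\psi=(1+f)(1+f')^z$. By \eqref{interp}, $\psi-1$ and $p$ are $O(\eta^\gamma)$. Let $\nu$ be the probability such that $\int\LL(\psi g)\,d\nu=e^p\int g\,d\nu$ for all $g$. Take $k=\lceil\log^2\eta\rceil$. By \eqref{gap},
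\begin{equation}\label{eigen}
\int g\,d\nu=e^{-kp}\int\LL^k\Big(g\prod_{i<k}\psi\circ\sigma^i\Big)d\nu
=\int g\,d\mu+O\Big(k\eta^\gamma\int|g|\,d\mu+\vartheta^k\|g\|_\theta\Big).
\end{equation}
Apply this to $g=\LL\psi-1$, whose $\nu$-integral is $e^p-1$. The linear terms of $\psi$ are killed by $\LL$, so
\[
g=\LL\big(zff'+\tfrac12z(z-1)f'^2\big)+O(\eta^\gamma)\,\LL(f^2+f'^2).
\]
The first claim follows. For the second, take $f'=0$, so that $\nu=\mu_J$, and apply \eqref{eigen} to $g=\LL((1+f)\log(1+f))$.
\end{proof}

Put $\Lambda_J(y)=\prod_{i<n}(1+f(\sigma^iy))$ and let $\PP_J$ be the probability $\Lambda_J\,d\mu$. We write $\PP_0=\mu$. By bounded distortion, uniformly for $J,J'\in\B$ and $|z|\le1$,
\begin{equation}\label{mgf}
\log\int\Lambda_{J'}^z\,d\PP_J=nP\big(\log J+z\log(J'/J_0)\big)+O(1).
\end{equation}

\begin{lemma}\label{reduce}
There is a bounded function $\omega$ on $\B$, with $\omega(J)\to0$ as $\|f\|\to0$, such that
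$|\log(\mu_J[x]/\mu[x])-\log\Lambda_J(y)|\le\omega(J)$ for all $n$, all words $x$ of length $n$ and all $y\in[x]$.
\end{lemma}

\begin{proof}
We have $\mu_J[x]/\mu[x]=\int\Lambda_J(xy')\,g_x(y')\,d\mu_J(y')$, where $g_x(y')=\mu[x]^{-1}\prod_{i<n}J_0(\sigma^i(xy'))$. The oscillation of $\log\Lambda_J$ on $[x]$ is at most $\sum_k\min\{C\|f\|_\infty,L\theta^k\}$. Also $\|\log g_x\|_\theta\le C$ and $\int g_x\,d\mu=1$. By \eqref{eigen}, $\int g_x\,d\mu_J\to1$ uniformly in $x$ as $\|f\|\to0$.
\end{proof}

A test that depends on the whole point $y$ can be averaged over each cylinder of length $n$ with respect to $\mu$. This keeps its size. The type II error of the averaged test under $\mu_J$ is that of the original test under $\PP_J$, up to a factor $e^{\pm\omega(J)}$. For the alternatives that occur below, either this factor tends to $1$ or a bounded factor is immaterial. \emph{We may therefore assume that $y$ is observed and has law $\PP_J$.} Under $\PP_J$, the points
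\[
Y_t=\sigma^{n-t}y,\qquad 0\le t\le n,
\]
form a Markov chain. It starts from the law $\mu$ and moves from $x$ to $ax$ with probability $J(ax)$.

\medskip
We now define the cells on which the tests are built. Put $a_w=\theta^{2|w|}\mu[w]$, and let $w^-$ be $w$ without its last letter. For $0<\tau<1$ let
\[
W(\tau)=\{w\mid a_w\le\tau<a_{w^-}\}.
\]
The cylinders of these words partition $\Omega$. So do the \emph{cells} $C_w=\sigma^{-1}[w]$, and $\mu(C_w)=\mu[w]$. By \eqref{bowen}, the equilibrium probability of $s\log J_0$ gives $[w]$ a mass comparable to $a_w^s$. Therefore, as $\tau\to0$,
\begin{equation}\label{cells}
|W(\tau)|\asymp\tau^{-s},\qquad a_w\asymp\tau\quad\text{and}\quad|w|\asymp\log(1/\tau)\quad\text{for }w\in W(\tau).
\end{equation}
We write $e_w=L\theta^{|w|+1}$. This number bounds the oscillation of any $f\in\F$ on each cylinder $[aw]$.

The lower bounds on small errors will use the following change of measure.

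\begin{lemma}\label{change}
Let $\PP,\PP',\Q$ be equivalent laws depending on $n$, let $U=U_n\to\infty$, and let $0\le r_1<1$. Suppose that, in $\Q$-probability,
\[
\frac1{U^{2}}\log\frac{d\Q}{d\PP}\to\frac{r_1^2}2,\qquad \frac1{U^{2}}\log\frac{d\Q}{d\PP'}\to\frac{(1-r_1)^2}2 .
\]
Suppose also that $\int\Psi\,d\PP\le e^{-r_2^2U^2/2}$ for a fixed $r_2>r_1$, or that $\Q=\PP$ and $\limsup\int\Psi\,d\PP<1$. Then $\int(1-\Psi)\,d\PP'\ge\exp\{-((1-r_1)^2/2+o(1))U^2\}$.
\end{lemma}

\begin{proof}
In both cases $\limsup\int\Psi\,d\Q<1$, by the first limit. Now integrate $1-\Psi$ over the event where the second limit is nearly attained.
\end{proof}

\section{The Extremal Problem}\label{Ext}

For a continuous kernel $K$ on $\Omega\times\Omega$, let $\|K\|$ be its norm in $L^2(\mu\times\mu)$ and let $\tr K=\int K(x,x)\,d\mu$. We also write $K$ for the integral operator. Let $\K$ be the convex hull of the kernels $f\otimes f$, $f\in\F$. Then
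\[
\Gamma(\rho)=\inf\{\|K\|\mid K\in\K,\ \tr K\ge\rho\}.
\]
So $\Gamma$ is convex and nondecreasing, and $\Gamma(0)=0$.

Let $\F_w$ be the set of functions that vanish outside $C_w$, satisfy $\LL f=0$, and obey the H\"older bounds of $\F$ for pairs of points of $C_w$. Let $\F_w^0=\{f\in\F_w\mid\|f\|_\infty\le e_w/2\}$. Define $\K_w$ and $\K_w^0$ from these sets as $\K$ was defined from $\F$. For $W=W(\tau)$ we can cut and glue.
\begin{itemize}
\item If $K\in\K$, its restriction $K_w$ to $C_w\times C_w$ lies in $\K_w$. Moreover $\sum_w\tr K_w=\tr K$ and $\sum_w\|K_w\|^2\le\|K\|^2$.
\item If $f_w\in\F_w^0$ for each $w\in W$, then $\sum_wf_w\in\F$. Indeed, if points of two different cells $C_w,C_{w'}$ share $k$ initial letters, then $k\le\min\{|w|,|w'|\}$ and $(e_w+e_{w'})/2\le L\theta^k$. Taking the $f_w$ independent and symmetric shows that $\sum_w\K_w^0\subset\K$.
\end{itemize}
The next lemma shows that the bound on the amplitude, which permits gluing, costs little.

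\begin{lemma}\label{trim}
Let $K=\E(f\otimes f)\in\K_w$, where $f$ is a random element of $\F_w$ with finitely many values. Then $\E\|f\|_\infty^2\le e_w^2/4+C\|K\|/\mu[w]$. Moreover, there is $K^0\in\K_w^0$ with $\|K^0\|\le\|K\|$ and $\tr K^0\ge\tr K-C\|K\|$.
\end{lemma}

\begin{proof}
Fix $m$ with $\theta^m\le1/4$. Let $\Pi$ be the orthogonal projection onto the span of the indicators of the cylinders $[awz]$, $|z|=m$. Its rank is $d^{m+1}$. If $f\notin\F_w^0$, then on one of these cylinders $f$ has constant sign and $|f|\ge\|f\|_\infty/2$. Thus $\mu[w]\|f\|_\infty^2\le C\|\Pi f\|^2$, and
\[
\mu[w]\,\E\big(\|f\|_\infty^2\one_{f\notin\F_w^0}\big)\le C\tr(\Pi K\Pi)\le Cd^{(m+1)/2}\|K\|.
\]
This gives the first claim. Put $K^0=\E(f\otimes f\,\one_{f\in\F_w^0})$. The same inequality bounds the loss of trace. Both $K^0$ and $K-K^0$ are positive semidefinite, so $\|K^0\|\le\|K\|$.
\end{proof}

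Summing over the cells, for every $K$ in $\K$ or in $\sum_w\K_w$ we obtain
\begin{equation}\label{trimall}
K^0\in\sum_w\K_w^0\subset\K,\qquad\|K^0\|\le\|K\|,\qquad\tr K^0\ge\tr K-C|W|^{1/2}\|K\|.
\end{equation}

\begin{proof}[Proof of Theorem A]
Put $\tau=\rho^{1/(1-s)}$. The first claim is that $\Gamma(\rho)\asymp\tau^{1-s/2}$. Let
\[
g^*(ay)=\one_{a=1}-J_0(1y).
\]
For a small constant $c$, the function $f_w=ce_wg^*\one_{C_w}$ lies in $\F_w^0$, and $\|f_w\|^2\asymp a_w$. Take $W=W(A\tau)$ with $A$ a large constant. By \eqref{cells}, the kernel $\sum_wf_w\otimes f_w\in\K$ has trace at least $\rho$ and norm at most $C\tau^{1-s/2}$. Conversely, take $A$ so small that all kernels in $\sum_w\K_w^0$ have trace at most $\rho/2$. If $\tr K\ge\rho$, then \eqref{trimall} gives $\|K\|\ge c\rho|W|^{-1/2}\ge c\tau^{1-s/2}$.

For the second claim, let $\tau$ be a free parameter and define
\[
\NN(\tau)=\sup_{K\in\K}\Big(\frac{2\tr K}\tau-\frac{\|K\|^2}{\tau^2}\Big)=\frac1{\tau^2}\sup_\rho\big(2\tau\rho-\Gamma(\rho)^2\big).
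\]
By the first claim and convexity, $\NN(\tau)\asymp\tau^{-s}$, and only kernels with $\|K\|\le C\tau^{1-s/2}$ give a positive value. Convex duality gives $\Gamma(\rho)^2=\sup_\tau(2\tau\rho-\tau^2\NN(\tau))$ for small $\rho$, and the supremum is attained at some $\tau\asymp\rho^{1/(1-s)}$. So it suffices to show that $\tau^s\NN(\tau)$ converges.

Define $\NN_w(\tau)$ in the same way, with $\K_w^0$ in place of $\K$. By gluing and \eqref{trimall}, for each $M\ge1$ and small $\tau$,
\[
0\le\NN(\tau)-\sum_{w\in W(M\tau)}\NN_w(\tau)\le CM^{-s/2}\tau^{-s}.
\]
We fix $M$ and prove that $\tau^s\sum_w\NN_w(\tau)$ converges. Constants may now depend on $M$. Note that $0\le\NN_w(\tau)\le C$.

Suppose that $w$ and $w'$ have the same first $m$ letters and the same last $m$ letters. Send $f\in\F_w^0$ to
\[
f'(aw'x)=\frac{e_{w'}}{e_w}\,\frac{J_0(awx)}{J_0(aw'x)}\,f(awx).
\]
The ratio of Jacobians is $1+O(\theta^m)$, and its $j$-th variation in $x$ is $O(\theta^{m+j})$. Hence $(1-C\theta^m)f'\in\F_{w'}^0$. In the coordinates $(a,x)$, the normalized restrictions of $\mu$ to $C_w$ and $C_{w'}$ agree up to a factor $1+O(\theta^m)$, by bounded distortion. So this map multiplies traces and norms of kernels by $(1+O(\theta^m))a_{w'}/a_w$. Consequently, up to an error $O(1/m)$, the number $\NN_w(\tau)$ is determined by the first and last $m$ letters of $w$ and by the value of $\log(a_w/\tau)$ to precision $O(1/m)$.

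It remains to count words. Let $\varphi=-\log J_0-2\log\theta>0$, so that $P(-s\varphi)=0$, and let $S_k\varphi$ denote its Birkhoff sums. Since $\varphi$ is non-lattice, Lalley's renewal theorem \cite[Theorem 1]{La} states that, for H\"older $g\ge0$,
\[
e^{-sT}\sum_{k\ge0}\ \sum_{\sigma^ky=x}g(y)\one\{S_k\varphi(y)\le T\}
\]
converges as $T\to\infty$, uniformly in $x$, to a continuous function of $x$. For each word $z$ of length $m$ choose $y_z\in[z]$. If $w=w_1z$ and $S=S_{|w_1|}\varphi(w_1y_z)$, then
\[
\log a_w=\log a_z-S+O(\theta^m),\qquad\log a_{w^-}=\log a_{z^-}-S+O(\theta^m).
\]
Thus $w\in W(M\tau)$ is equivalent to
\begin{equation}\label{window}
\log(a_z/M\tau)\le S<\log(a_{z^-}/M\tau),
\end{equation}
unless $S$ is within $O(\theta^m)$ of an endpoint. For small $\tau$, the renewal theorem bounds the number of such exceptions by $C\theta^m\tau^{-s}\sum_za_z^s\le C\theta^m\tau^{-s}$. Divide the interval \eqref{window} into equal pieces of length at most $1/m$, and apply the renewal theorem with $g=\one_{[v]}$, $|v|=m$. The number of words with given $v$, $z$ and piece, multiplied by $\tau^s$, converges. Hence the upper and lower limits of $\tau^s\sum_w\NN_w(\tau)$ differ by $O(1/m)$. Let $m\to\infty$.
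\end{proof}

Convexity and the bound $\Gamma(2\rho)\le C\Gamma(\rho)$ give, for small $\rho$,
\begin{equation}\label{regular}
\Gamma((1\pm\eps)\rho)=(1+O(\eps))\,\Gamma(\rho).
\end{equation}
We now extract the two kernels needed later. The first will define a prior and the second a test.

\begin{prop}\label{kernels}
For each small $\eps>0$ there is $M\ge1$ such that the following holds for all small $\rho$, with $\tau=\rho^{1/(1-s)}$ and $W=W(M\tau)$.
\begin{enumerate}
\item[(a)] There is $K^0\in\sum_w\K_w^0$ with $\tr K^0\ge(1-\eps)\rho$ and $\|K^0\|\le(1+\eps)\Gamma(\rho)$.
\item[(b)] There is a symmetric kernel $K$, vanishing outside $\bigcup_wC_w\times C_w$, with $\LL K(x,\cdot)=0$, $\|K(x,\cdot)\|_\theta\le C$, and $|K|\le Ce_w^2$ on $C_w\times C_w$. It satisfies $(1-\eps)\Gamma(\rho)\le\|K\|\le\Gamma(\rho)$ and
\begin{equation}\label{dual}
\langle Kf,f\rangle\ge\|K\|^2\,\|f\|^2/\rho\qquad\text{for all $f\in\F$ with }\|f\|^2\ge\rho.
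\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
If $\|K\|\le2\Gamma(\rho)$, the loss of trace in \eqref{trimall} is at most $CM^{-s/2}\rho$. This proves (a) for large $M$.

For (b), let $\mathcal C$ be the uniform closure of $\sum_w\K_w$. By Lemma \ref{trim}, subsets of $\mathcal C$ on which $\|K\|$ is bounded are uniformly bounded and equicontinuous. So the minimum
\[
G(\rho')=\min\{\|K\|^2\mid K\in\mathcal C,\ \tr K\ge\rho'\}\le\Gamma(\rho')^2
\]
is attained when finite, and $G$ is convex. Let $K$ be the minimizer for $\rho$. By \eqref{trimall} and approximation, $\|K\|\ge\Gamma((1-CM^{-s/2})\rho)$. By \eqref{regular}, this is at least $(1-\eps)\Gamma(\rho)$ for large $M$.

If $f\in\F$ and $\|f\|^2=\rho$, the block diagonal part $K'$ of $f\otimes f$ is a competitor. Minimality gives $\langle Kf,f\rangle=\langle K,K'\rangle\ge\|K\|^2$. Since $\F$ is convex and contains $0$, \eqref{dual} follows by scaling.

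Let $\lambda$ be a subgradient of $G$ at $\rho$. Then $0\le\lambda\le G(2\rho)/\rho\le C\tau$. Deleting the block $K_w$ gives
\[
\|K\|^2-\|K_w\|^2\ge G(\tr K-\tr K_w)\ge\|K\|^2-\lambda\tr K_w .
\]
By Lemma \ref{trim}, $\|K_w\|^2\le\lambda\tr K_w\le C\tau(M\tau+\|K_w\|)$. Thus $\|K_w\|\le CM\tau\le Ce_w^2\mu[w]$. By the same lemma, $K_w$ is a uniform limit of kernels $\E(f\otimes f)$ with $f\in\F_w$ and $\E\|f\|_\infty^2\le Ce_w^2$. The pointwise and H\"older bounds follow.
\end{proof}

\section{The Likelihood Ratio Test for Large Separations}\label{Large}

Here we prove Theorem B for a large sequence $\delta=\delta_n$. In this case $u_n^2/2=n\delta\to\infty$.

Fix $r\in(0,1)$ and $0<\eps<r(1-r)/4$. Let $W=W(\tau)$ with $\tau^{1-s}=c\eps^2\delta$. The words of $W$ have at most $2|W|$ prefixes $v$. Choose $y_v\in[v]$ for each of them, and classify $J\in\B$ by the integers $\lfloor\theta^{-|v|}f(ay_v)\rfloor$. Given the integers at $v^-$, there are boundedly many possibilities at $v$. So the number of classes is at most
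\[
e^{C|W|}\le\exp\{C_\eps\,\delta^{-s/(1-s)}\}=e^{o(n\delta)} .
\]
Two members of a class satisfy $|f-f'|\le C\theta^{|w|}$ on $C_w$. If $c$ is small, this gives $\|f-f'\|\le\eps\sqrt\delta$.

From each class that meets $H_1(\delta)$ choose a representative $J'$ in $H_1(\delta)$. We claim that, for large $n$ and every $J$ in the class of $J'$,
\begin{equation}\label{twopress}
\max\Big\{P\Big(\log J_0+r\log\frac{J'}{J_0}\Big),\ P\Big(\log J-(1-r)\log\frac{J'}{J_0}\Big)\Big\}\le-\big(r(1-r)-3\eps\big)\delta .
\end{equation}
It is enough to check this along sequences for which $J'$ converges uniformly to some $J_*$. If $J_*\ne J_0$, both pressures tend to $P((1-r)\log J_0+r\log J_*)$. This number is negative, because $\log J_0$ and $\log J_*$ have pressure zero and different equilibrium probabilities. If $J_*=J_0$, Lemma \ref{expand} gives $\|f'\|^2\ge(2-o(1))\delta$ and bounds both pressures by $-(r(1-r)/2-\eps-o(1))\|f'\|^2$. This proves \eqref{twopress}.

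Reject $H_0$ when $\Lambda_{J'}\ge e^{(2r-1)n\delta}$ for some representative. By Markov's inequality, \eqref{mgf} and \eqref{twopress}, the size is at most $e^{-(r^2-4\eps)n\delta}$ and every type II error is at most $e^{-((1-r)^2-4\eps)n\delta}$. Taking the parameter of the test slightly larger than the $r$ of Theorem B, and $\eps$ small, proves the upper bound.

For the lower bound take the single alternative $J=J_0(1+c_ng^*)$, with $c_n\to0$ chosen so that $D(J)=\delta$. By \eqref{mgf} and Lemma \ref{expand},
\[
(n\delta)^{-1}\log\int\Lambda_J^z\,d\mu\to z(z-1),\qquad|z|\le1 .
\]
Let $\Q$ be proportional to $\Lambda_J^{r_1}d\mu$, with $0\le r_1<1$. Markov's inequality, with $z$ on either side of $r_1$, shows that $(n\delta)^{-1}\log\Lambda_J\to2r_1-1$ in $\Q$-probability. So Lemma \ref{change} applies to $\PP_0$, $\PP_J$ and $U=u_n$. Let $r_1$ increase to $r$, or take $r_1=0$ if $r=0$. This proves Theorem B for large separations.\hfill$\Box$

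\section{A Dynamical Hypotheses Test for Small Separations}\label{NP}

In this section and the next, $\delta=\delta_n$ is small and $\inf_nu_n>0$. The case $u_n\to0$ of Theorem B follows from this one, since $\beta_n(\alpha,\delta)$ is nonincreasing in $\delta$ and at most $1-\alpha$.

Fix a small $\eps>0$. The number $\rho$ will be $(1+O(\eps))2\delta$, and $M,\tau,W$ are as in Proposition \ref{kernels}. Constants may now depend on $\eps$ and $M$, except those in $O(\eps)$. Put $N=\tau^{-s}$ and $b=n\tau$. Then
\begin{equation}\label{scales}
b\to0,\qquad u_n^2\asymp Nb^2=o(n^s),\qquad\rho=N\tau,\qquad|W|\asymp N,\qquad e_w^2\mu[w]\asymp\tau .
\end{equation}
Also $cn^{-2}\le\tau\le n^{-1}$, so $N\ge n^s$ and $|w|\asymp\log n$ on $W$. Put $\delta'=n^{-(1-s)/2}$ and $\ell=\lceil\log^2n\rceil$. By Lemma \ref{expand} and \eqref{interp}, we can fix $\zeta=n^{-c_0}$, with $c_0>0$, such that for large $n$
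\[
e_w\le\zeta^2\ \text{ and }\ \mu[w]\le\zeta^2\quad(w\in W),\qquad\|f\|_\infty\le\zeta^2\quad(J\in\B,\ D(J)\le\delta').
\]

\subsection{Martingale Estimates}

Let $\G_t=\sigma(Y_0,\dots,Y_t)$, with $\G_t$ trivial for $t<0$. Write $\E_t^-$ for conditional expectation given $\G_{t-\ell}$. A sequence of events is \emph{negligible} if, for every $A$, its probability is eventually at most $e^{-Au_n^2}$. We write $X=o_*(u_n^2)$ if $\{|X|>\eta u_n^2\}$ is negligible for every $\eta>0$. All estimates are uniform over the laws and functions that satisfy the stated bounds.

\begin{lemma}\label{bern}
If $\xi_t$ is $\G_t$-measurable and $|\xi_t|\le H$, then
\[
\PP\Big(\Big|\sum_t(\xi_t-\E_t^-\xi_t)\Big|\ge x,\ \sum_t\E_t^-\xi_t^2\le v\Big)\le2\exp\Big(-\frac{x^2}{\ell(4v+2Hx)}\Big).
\]
\end{lemma}

\begin{proof}
For $|\lambda|H\le1$ put $\chi_t=\lambda(\xi_t-\E_t^-\xi_t)-\lambda^2\E_t^-\xi_t^2$. Then $\E_t^-e^{\chi_t}\le1$. So the exponential of the sum of the $\chi_t$ over a residue class modulo $\ell$ has mean at most $1$. By H\"older's inequality, $\E\exp(\ell^{-1}\sum_t\chi_t)\le1$. Take $\lambda=\pm x/(2v+Hx)$.
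\end{proof}

A law of $(Y_t)$ is \emph{admissible} if $Y_0$ has law $\mu$ and, given $\G_{t-1}$, the probability of $Y_t=aY_{t-1}$ is $(J_0(1+\psi_t))(aY_{t-1})$ with $|\psi_t|\le\zeta^2$. A sequence of random functions $h_t$ on $\Omega$ is \emph{delayed} if $h_t$ is $\G_{t-\ell}$-measurable and $\|h_t\|_\theta\le n^C$. Over $\ell$ steps, an admissible law has density $1+O(\ell\zeta^2)$ with respect to the null transitions. By \eqref{gap}, for delayed $h_t$ and $t'\in\{t-1,t\}$,
\begin{equation}\label{mix}
\E_t^-h_t(Y_{t'})=\int h_t\,d\mu+O(\ell\zeta^2)\int|h_t|\,d\mu+o(n^{-10}).
\end{equation}
Let $w(y)$ be the word of $W$ with which $y$ begins. Put $e(y)=e_{w(y)}$, and count the short returns by
\[
\ret(y)=\#\{1\le k\le\ell\mid w(\sigma^ky)=w(y)\}.
\]

\begin{lemma}\label{lln}
Under an admissible law the following hold.
\begin{enumerate}
\item[(a)] Let $h_t$ be delayed, with $0\le h_t\le C\zeta$. On the event $\sum_t\int h_t\,d\mu\le Cu_n^2$, both $\sum_th_t(Y_t)$ and $\sum_th_t(Y_{t-1})$ equal $\sum_t\int h_t\,d\mu+o_*(u_n^2)$.
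\item[(b)] $b\sum_t(e^2\ret)(Y_{t-1})=o_*(u_n^2)$ and $\E\sum_t(e^4\ret^2)(Y_{t-1})=o(u_n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), combine \eqref{mix} with Lemma \ref{bern}, taking $H=C\zeta$ and $v=C\zeta u_n^2$.

For (b), let $k\ge1$. If $|w|\le k$, then $\mu([w]\cap\sigma^{-k}[w])\le C\mu[w]^2$. If $|w|>k$, the intersection is empty unless $w$ is a prefix of $vvv\cdots$ for a word $v$ of length $k$, and then its measure is at most $C\mu[v]\mu[w]$. Each $v$ corresponds to at most one $w\in W$. Summing over $w$ and $k$ gives
\[
\int e^2\ret\,d\mu\le C\ell\tau(N\zeta^2+1),\qquad\int e^4\ret^2d\mu\le C\ell^2\tau(N\tau+\zeta^4).
\]
These functions depend on the first $2\ell$ letters only. By \eqref{gibbs}, the conditional law of the first $2\ell$ letters of $Y_{t-1}$, given $\G_{t-3\ell}$, is at most $C\mu$. The second claim now follows from \eqref{scales}. In the first sum, the conditional means add up to at most $C\ell b^2(N\zeta^2+1)=o(u_n^2)$, and each term is at most $\ell\zeta^4$. Apply Lemma \ref{bern} with $3\ell$ in place of $\ell$.
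\end{proof}

For signed sums we need the mean more precisely than in \eqref{mix}. Given $J\in\B$ with $\|f\|_\infty\le\zeta^2$, put
\[
\tilde f=f\prod_{i=1}^{\ell-1}(1+f\circ\sigma^i)=(1+O(\ell\zeta^2))f .
\]

\begin{lemma}\label{gauss}
Let $g_t$ be delayed, with $\LL g_t=0$ and $|g_t|\le C\zeta$. Suppose that $\V:=\sum_t\|g_t\|^2\le v$ for a number $v=O(u_n^2)$. Under $\PP_J$, with $J\in\B$ and $\|f\|_\infty\le\zeta^2$, put
\[
S^0=\sum_t\big(g_t(Y_t)-\langle g_t,\tilde f\rangle\big),\qquad S=S^0+(v-\V)^{1/2}Z,
\]
where $Z$ is an independent standard normal variable.
\begin{enumerate}
\item[(a)] If $v\asymp u_n^2\to\infty$, then $\PP_J(\pm S\ge xv)\le e^{-(x^2/2-o(1))v}$ for each fixed $x\ge0$.
\item[(b)] If $v\asymp u_n^2$ is bounded, then $S/\sqrt v$ converges in law to $N(0,1)$.
\item[(c)] If $v=o(u_n^2)$, then $S^0=o_*(u_n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\G_{t-1}$, the mean of $g_t(Y_t)$ is $\xi_t=\LL(fg_t)(Y_{t-1})$. Its second moment and its variance are both $(1+O(\zeta^2))\LL(g_t^2)(Y_{t-1})$. For $t\ge\ell$, \eqref{gap} gives
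\[
\E_t^-\xi_t=\int\LL_J^{\ell-1}\LL(fg_t)\,d\mu+o(n^{-10})=\langle g_t,\tilde f\rangle+o(n^{-10}).
\]
We have $|\xi_t|\le C\zeta^3$, so the first $\ell$ terms do not matter, and $\xi_t^2\le\zeta^4\LL(g_t^2)(Y_{t-1})$. Lemmas \ref{bern} and \ref{lln}(a) yield
\begin{equation}\label{comp}
\sum_t\xi_t=\sum_t\langle g_t,\tilde f\rangle+o_*(u_n^2),\qquad V:=\sum_t\LL(g_t^2)(Y_{t-1})=\V+o_*(u_n^2).
\end{equation}
For fixed $\lambda$, Taylor's formula and successive conditioning give
\[
\E\exp\Big\{\lambda\sum_t(g_t(Y_t)-\xi_t)-\frac{\lambda^2}2(1+C_\lambda\zeta)V\Big\}\le1 .
\]
With \eqref{comp} and arbitrarily large $|\lambda|$, this proves (c). The inequality persists if we add $\lambda(v-\V)^{1/2}Z-\lambda^2(v-\V)/2$ to the exponent, and then $\lambda=\pm x$ gives (a).

For (b), split the Gaussian term into $n$ conditionally independent increments of equal variance. By \eqref{comp}, $S$ differs by $o_P(1)$ from a martingale whose conditional variances add up to $v+o_P(1)$ and which satisfies the conditional Lindeberg condition. The martingale central limit theorem \cite[Corollary 3.1]{HH} applies.
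\end{proof}

\subsection{The Test and Its Errors}

Take $\rho=2(1-\eps)\delta$ and the kernel $K$ of Proposition \ref{kernels}(b). By \eqref{regular},
\[
U^2:=n^2\|K\|^2/2=(1+O(\eps))u_n^2 .
\]
The pointwise bound on $K$ gives $\|Kg\|\le C\tau\|g\|$ and $\|Kg\|_\infty\le C\tau\|g\|_\infty$. Define recursively
\begin{equation}\label{gt}
g_t=\sum_{1\le i\le t-\ell}\chi_i(Y_i)\,K(Y_i,\cdot),
\end{equation}
where $\chi_i$ is the indicator of the union of those cells on which $|g_j|\le\zeta$ for all $j\le i$. Thus $g_t$ estimates the direction of the alternative from the past, and a cell is frozen once the estimate on it becomes too large. The sequences $g_t$ and $\chi_t$ are delayed, $\LL g_t=0$, and $|g_t|\le\zeta+C\ell\zeta^4\le2\zeta$. The test statistic will be $\sum_tg_t(Y_t)$. We bound its variance under $H_0$ and its drift under $H_1$.

\begin{lemma}\label{variance}
Put $v=(1+2\eps)U^2$ and $\V=\sum_{t\le n}\|g_t\|^2$. Under $\PP_0$, the event $\{\V>v\}$ is negligible.
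\end{lemma}

\begin{proof}
Let $T$ be the first $t\le n$ with $n\|g_t\|^2>(2t/n+\eps)U^2$, and let $T=n+1$ if there is none. It suffices to show that $\{T\le n\}$ is negligible. Note that $\{j<T\}\in\G_{j-\ell}$. Expand the square of \eqref{gt}, and separate the pairs of times that are equal, at distance at least $\ell$, or at smaller positive distance. On $\{T\le n\}$ this gives
\[
n\|g_T\|^2\le\sum_{j<T}n\|K(Y_j,\cdot)\|^2+2\sum_{j<T}n(\chi_jKg_j)(Y_j)+Cb\sum_j(e^2\ret)(Y_{j-1})+O(\ell b\zeta).
\]
By Lemma \ref{lln}(a), the first sum is at most $2U^2T/n+o_*(u_n^2)$. The functions $\one_{j<T}\,n\chi_jKg_j$ are delayed, killed by $\LL$, and bounded by $Cb\zeta$. The sum of their squared norms is at most $Cb^2U^2$. So the second sum is $o_*(u_n^2)$, by Lemma \ref{gauss}(c). The third is $o_*(u_n^2)$ by Lemma \ref{lln}(b). Outside a negligible event, this contradicts the definition of $T$.
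\end{proof}

\begin{lemma}\label{drift}
Uniformly over $J\in\B$ with $\delta\le D(J)\le\delta'$, the event $\sum_t\langle g_t,\tilde f\rangle<(1-\eps)U^2$ is negligible under $\PP_J$.
\end{lemma}

\begin{proof}
For $F\subset W$ put $X(F)=\sum_{w\in F}e_w^{-2}$, and let $\one_F$ be the indicator of $\bigcup_{w\in F}C_w$. By \eqref{scales},
\begin{equation}\label{mass}
n\sum_{w\in F}\mu[w]\le Cb\,X(F).
\end{equation}
Let $F_*$ be the random set of words $w$ such that some $|g_j|$, $j\le n$, exceeds $\zeta$ somewhere on $C_w$. We first show that $\{X(F_*)>X_0\}$ is negligible, where $X_0=\ell^2\zeta^{-2}u_n^2$.

Before its first exceedance, a cell is not affected by the truncation. So for each $w\in F_*$ there are a sign, a time $t_w$ and a point $x_w\in C_w$ such that
\[
\pm\sum_{i\le t_w}K(Y_i,x_w)>\zeta/2 .
\]
Since $\|K(x,\cdot)\|_\theta\le C$, the point can be taken from a fixed set of size $n^C$. Fix a nonempty set $F$ and such data for its words, and put $\xi_i=\sum_{w\in F}\pm e_w^{-2}K(Y_i,x_w)\one_{i\le t_w}$. At most one term is nonzero, so $|\xi_i|\le C$. By \eqref{mix} and \eqref{mass}, $\sum_i|\E_i^-\xi_i|\le\zeta X(F)/4$ and $\sum_i\E_i^-\xi_i^2\le X(F)$. Lemma \ref{bern} gives
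\[
\PP_J\Big(\sum_i\xi_i>\zeta X(F)/2\Big)\le2\exp\{-c\zeta^2X(F)/\ell\}.
\]
Each word contributes at least $c\zeta^{-2}/\ell$ to the exponent, and there are at most $n^C$ choices of a word with its data. So half of the exponent pays for the union bound, and $\PP_J(X(F_*)>X_0)\le4e^{-c\ell u_n^2/2}$.

When $X(F_*)\le X_0$, the frozen cells contribute at most $C\zeta^3bX_0=o(u_n^2)$ in absolute value to $\sum_t\langle g_t,\tilde f\rangle$, by \eqref{mass}. The other cells contribute $\Sigma(F_*)$, where
\[
\Sigma(F)=\sum_ic_i\,(Kf_F)(Y_i),\qquad f_F=(1-\one_F)\tilde f,\qquad c_i=(n-\ell+1-i)_+ .
\]
A set with $X(F)\le X_0$ has at most $\ell^2\zeta^2u_n^2$ elements. There are $e^{o(u_n^2)}$ such sets, so it suffices to treat a deterministic one.

Put $A=\|f\|^2/\rho$. By Lemma \ref{expand}, the function $f/(1+\zeta^2)$, which belongs to $\F$, has squared norm at least $\rho$ for large $n$. So $A\ge1$, and \eqref{dual} gives $n^2\langle Kf,f\rangle/2\ge AU^2$. The functions $c_iKf_F/A$ are bounded by $Cb\zeta^2$, and the sum of their squared norms is at most $Cnb^2\rho=o(u_n^2)$. By Lemma \ref{gauss}(c),
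\[
\Sigma(F)=(1+o(1))\frac{n^2}2\langle Kf_F,\tilde f\rangle+A\,o_*(u_n^2).
\]
Finally, since $K$ is block diagonal,
\[
n^2\big|\langle Kf_F,\tilde f\rangle-\langle Kf,f\rangle\big|\le Cn^2\tau\big(\|\one_F\tilde f\|^2+\ell\zeta^2\|f\|^2\big)\le Cb^2\zeta^4X_0+C\ell\zeta^2ANb^2=A\,o(u_n^2).
\]
Thus $\Sigma(F)\ge A(U^2-o_*(u_n^2))$, which proves the lemma.
\end{proof}

The test rejects $H_0$ in each of the following three cases:
\begin{enumerate}
\item the test of Section \ref{Large} for $H_1(\delta')$, with $r=1/2$, rejects;
\item $\V>v$;
\item $\V\le v$ and $\sum_tg_t(Y_t)+(v-\V)^{1/2}Z>x_n$, where $Z$ is an auxiliary standard normal variable.
\end{enumerate}
The test in the first case has errors at most $e^{-cn\delta'}$. These are negligible, because $u_n^2=o(n^s)$. It takes care of the alternatives with $D(J)\ge\delta'$.

Replace $g_t$ by zero as soon as $\sum_{j\le t}\|g_j\|^2>v$. The new sequence is delayed and agrees with the old one on $\{\V\le v\}$. Let $S$ be the variable that Lemma \ref{gauss} attaches to it. By Lemmas \ref{variance} and \ref{drift}, up to negligible terms, the size is at most $\PP_0(S>x_n)$ and the remaining type II errors are at most
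\[
\PP_J\big(S\le x_n-(1-\eps)U^2\big).
\]

If $u_n\to u<\infty$, take $x_n=z_{\alpha-\eps}\sqrt v$. By Lemma \ref{gauss}(b), the size is eventually below $\alpha$, and the type II errors are at most $\Phi(z_{\alpha-\eps}-(1-O(\eps))u)+o(1)$.

If $u_n\to\infty$, take $x_n=r'v$ with $r<r'<1$. For small $\eps$, Lemma \ref{gauss}(a) shows that the size is eventually below $\alpha_n$, and that the type II errors are at most $\exp\{-((1-r')^2/2-O(\eps))u_n^2\}$.

Letting $\eps\to0$, and then $r'\to r$, proves the upper bounds of Theorem B.

\section{A Bayesian Hypotheses Test and the Optimality Property}\label{Bayes}

We now construct a prior against which no test does better. Take $\rho=2(1+5\eps)\delta$ and the kernel $K^0$ of Proposition \ref{kernels}(a). In this section $K=(1-\eps)^2K^0$. It is the covariance of a random function $f=\sum_wf_w$, where the $f_w\in(1-\eps)\F_w^0$ are independent, symmetric and finitely valued. Call its law $\pi$. For small $\eps$,
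\[
\tr K\ge2(1+\eps)\delta,\qquad U^2:=n^2\|K\|^2/2=(1+O(\eps))u_n^2 .
\]

For large $n$, the Jacobian $J=J_0(1+f)$ belongs to $\B$, because $f\in(1-\eps)\F$ and $\|f\|_\infty\le\zeta^2$. The variable $\|f\|^2$ is a sum of at most $CN$ independent terms of size at most $C\tau$. By Hoeffding's inequality and Lemma \ref{expand}, $\pi(D(J)<\delta)\le e^{-cN}$. This is negligible, since $u_n^2=o(N)$. So we may work with the mixture $\PP_\pi=\int\PP_J\,d\pi$ in place of the mixture conditioned on $H_1(\delta)$.

Let $\hat f_t$ and $K_t$ be the posterior mean and covariance of $f$ given $\G_{t-1}$, with $\hat f_t=0$ and $K_t=K$ for $t\le1$. The transitions of $\PP_\pi$ are given by the Jacobians $J_0(1+\hat f_t)$. For $0\le r\le1$, let $\Q_r$ be the admissible law whose transitions are the convex combinations $J_0(1+r\hat f_t)$. Thus $\Q_0=\PP_0$ and $\Q_1=\PP_\pi$.

\begin{prop}\label{info}
Let $V=\sum_{t\le n}\LL(\hat f_t^2)(Y_{t-1})$. For each $r\in[0,1]$, $V/U^2\to1$ in $\Q_r$-probability.
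\end{prop}

\begin{proof}
Expectations are taken under $\Q_r$.

\emph{Step 1: the posterior moves little in each cell.} The likelihood factorizes over the cells, so the $f_w$ remain independent under the posterior. Let $m_t$ be the posterior mean of a function $H(f_w)$ with $|H|\le1$. By Bayes' formula,
\[
m_{t+1}-m_t=\frac{\mathrm{Cov}_t(H,f(Y_t))}{1+\hat f_t(Y_t)},
\]
where $\mathrm{Cov}_t$ is the posterior covariance. This increment is $O(e_w)$ and vanishes unless $Y_{t-1}\in[w]$. Its conditional mean is $O(e_w^2)$, because $\LL f=0$ and $|\hat f_t|\le e_w$ on $C_w$. By \eqref{mix}, the mean number of visits to $[w]$ is at most $Cn\mu[w]\le Cb/e_w^2$. Hence $m_t-m_1=M'+M''$, where $M'$ is a martingale with $\E M'^2\le Cb$, and $\E|M''|\le Cb$. Since $|m_t-m_1|\le2$, we have $(m_t-m_1)^2\le2M'^2+4|M''|$.

Apply this to $H=f(x)/e_w$ and $H=f(x)f(x')/e_w^2$. For $x,x'\in C_w$ we get
\begin{equation}\label{post}
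\E\,\hat f_t(x)^2\le Cbe_w^2,\qquad\E\,(K_t-K)(x,x')^2\le Cbe_w^4 .
\end{equation}
The bound on the increments also gives, on the cell of $w=w(Y_{t-1})$,
\begin{equation}\label{lag}
|\hat f_t-\hat f_{t-\ell}|\le Ce_w^2\ret(Y_{t-1})\le C\ell e_w^2,\qquad|K_t-K_{t-\ell}|\le C\ell e_w^3 .
\end{equation}

\emph{Step 2: the norms of the posterior means.} Put $\Delta_t=\hat f_{t+1}-\hat f_t=K_t(Y_t,\cdot)/(1+\hat f_t(Y_t))$. Then
\begin{equation}\label{energy}
\sum_{t\le n}\|\hat f_t\|^2=\sum_{t\le n}(n-t)\|\Delta_t\|^2+2\sum_{t\le n}(n-t)\langle\hat f_t,\Delta_t\rangle .
\end{equation}
Replace $K_t$ by $K_{t-\ell}$ using \eqref{lag}, and then apply \eqref{mix} and \eqref{post}. This gives
\[
\E\|\Delta_t-K(Y_t,\cdot)\|^2\le C(b+\ell^2\zeta^4)\sum_we_w^4\mu[w]^2+o(n^{-10})=o(N\tau^2).
\]
By Lemma \ref{lln}(a), $\sum_t(n-t)\|K(Y_t,\cdot)\|^2=U^2+o_P(u_n^2)$. By the triangle inequality, the first sum on the right of \eqref{energy} is also $U^2+o_P(u_n^2)$.

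For the second sum let $w=w(Y_{t-1})$ and $A_t=e_w^2\|\hat f_t\one_{C_w}\|^2$. The same replacement gives $\E A_t=o(N\tau^2)$, and \eqref{mix} gives $\E e_w^2\le CN\tau$. By Step 1, $\Delta_t$ is supported on $C_w$, is $O(e_w^2)$, and has conditional mean $O(e_w^3)$. Therefore
\[
|\langle\hat f_t,\Delta_t\rangle|\le C(\tau A_t)^{1/2},\qquad\big|\E(\langle\hat f_t,\Delta_t\rangle\mid\G_{t-1})\big|\le Ce_w(\tau A_t)^{1/2}.
\]
The martingale part of the second sum thus has variance at most $Cn^3\tau\,o(N\tau^2)=o(u_n^2)$. By the Cauchy-Schwarz inequality, its predictable part has mean absolute value at most
\[
Cn^2\tau^{1/2}\big(N\tau\cdot o(N\tau^2)\big)^{1/2}=o(u_n^2).
\]
We conclude that $\sum_t\|\hat f_t\|^2=U^2+o_P(u_n^2)$.

\emph{Step 3: return to the trajectory.} By \eqref{post}, the last $\ell$ terms of this sum have total mean $O(\ell bN\tau)=o(u_n^2)$. So Lemma \ref{lln}(a) gives
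\[
V':=\sum_t\LL(\hat f_{t-\ell}^2)(Y_{t-1})=U^2+o_P(u_n^2).
\]
By \eqref{lag} and Lemma \ref{lln}(b), $\E(\sqrt V-\sqrt{V'})^2\le C\,\E\sum_t(e^4\ret^2)(Y_{t-1})=o(u_n^2)$.
\end{proof}

\begin{proof}[End of the proof of Theorem B]
For $r_1\in[0,1)$ and $j\in\{0,1\}$,
\begin{equation}\label{llr}
\log\frac{d\Q_{r_1}}{d\Q_j}=\sum_t\log\frac{1+r_1\hat f_t(Y_t)}{1+j\hat f_t(Y_t)} .
\end{equation}
The terms are $O(\zeta^2)$. Under $\Q_{r_1}$, their conditional means add up to $(1+o(1))(r_1-j)^2V/2$, and their conditional variances to $(1+o(1))(r_1-j)^2V$.

Suppose that $u_n\to u<\infty$. Pass to a subsequence on which $U\to U_*=(1+O(\eps))u$. Take $r_1=0$ and $j=1$. By Proposition \ref{info} and the martingale central limit theorem, $\log(d\PP_\pi/d\PP_0)$ converges in law under $\PP_0$ to $N(-U_*^2/2,U_*^2)$. By Le Cam's third lemma \cite[Chapter 6]{vdV}, it converges under $\PP_\pi$ to $N(U_*^2/2,U_*^2)$. The Neyman-Pearson Lemma now shows that every test of size at most $\alpha$ has mean type II error at least $\Phi(z_\alpha-U_*)-o(1)$. Letting $\eps\to0$ proves (i).

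Suppose that $u_n\to\infty$. By Proposition \ref{info}, the martingale part of \eqref{llr} is $O_P(U)$. Hence \eqref{llr}, divided by $U^2$, tends to $(r_1-j)^2/2$ in $\Q_{r_1}$-probability. Apply Lemma \ref{change} with $\PP=\PP_0$ and $\PP'=\PP_\pi$. If $r>0$, its assumptions hold for any $r_1<r$ once $\eps$ is small. If $r=0$, take $r_1=0$. The mean type II error is therefore at least $\exp\{-((1-r_1)^2/2+O(\eps))u_n^2\}$. Letting $\eps\to0$ and $r_1\to r$ proves (ii).
\end{proof}

\section{The Min-Max Hypotheses Test}\label{MinMax}

\begin{proof}[Proof of Theorem C]
For every $\alpha$ we have
\[
\min\{\alpha,\beta_n(\alpha,\delta)\}\le R_n(\delta)\le\max\{\alpha,\beta_n(\alpha,\delta)\}.
\]
Take $\alpha=\Phi(-u/2)$ in Theorem B(i), and $\alpha_n=e^{-u_n^2/8}$ in Theorem B(ii). This gives the two statements on $R_n$.

Our tests control every alternative, so they also give the upper bounds on $B_n$. Our lower bounds were proved for the mean type II error under a prior that depends neither on the test nor on its size. Hence they give the lower bounds on $B_n$. The case $u=0$ follows by monotonicity in $\delta$.

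To prove \eqref{order}, we may pass to a subsequence on which $n^{1-s}\delta_n$ has a limit in $[0,\infty]$. If the limit is $0$ or $\infty$, the claim follows from the above and Theorem A. Otherwise we must show that $-\log R_n(\delta_n)\asymp n^s$. Put $\bar\delta_n=x_nn^{s-1}$. We already know that
\[
-\log R_n(\bar\delta_n)\asymp
\begin{cases}
x_n^{(2-s)/(1-s)}\,n^s,&\text{if $x_n\to0$ slowly enough},\\
x_n\,n^s,&\text{if $x_n\to\infty$ slowly enough}.
\end{cases}
\]
The function $-\log R_n(\delta)$ is nondecreasing in $\delta$, and $x_n$ may move arbitrarily slowly. So $-n^{-s}\log R_n(\delta_n)$ cannot tend to $0$ or to $\infty$ along any subsequence.
\end{proof}

\section{An Example}\label{Example}

Let $d=2$, and let $J_0$ take the value $p_{ij}$ on $[ij]$, where $(p_{ij})$ is a positive column stochastic matrix. Equation \eqref{bowen} says that the matrix $(p_{ij}^{\,s})$ has spectral radius $\theta^{-2s}$. Take $\theta=1/2$ and, as null hypotheses, the two matrices compared in \cite[Section 7]{FLL}:
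\[
\mathcal P_0=\begin{pmatrix}1/4&1/2\\3/4&1/2\end{pmatrix},\qquad
\mathcal P_1=\begin{pmatrix}2/3&1/5\\1/3&4/5\end{pmatrix}.
\]
The corresponding values of $s$ satisfy
\[
16^s-1-2^s+(1/8)^s-(3/8)^s=0,\qquad16^s-(8/3)^s-(16/5)^s+(8/15)^s-(1/15)^s=0 .
\]
They are $s\approx0.327$ and $s\approx0.319$. The detection boundaries are approximately $n^{-0.805}$ and $n^{-0.811}$, while the probability of maximal entropy has $s=1/3$ and boundary $n^{-4/5}$.

Both examples are non-lattice. The sums of $-\log J_0-2\log\theta$ over periodic orbits include $\log16$ and $\log(128/3)$ in the first case, and $\log6$ and $\log5$ in the second. So, for $\delta_n=x\,n^{-(2-2s)/(2-s)}$, Theorems A and C give
\[
\lim_{n\to\infty}R_n(\delta_n)=\Phi\Big(-\frac{\kappa}{2\sqrt2}\,(2x)^{(2-s)/(2-2s)}\Big).
\]

The dependence on the null hypothesis can be much stronger. For the independent probability with weights $p$ and $1-p$, the equation is $(p^s+(1-p)^s)\theta^{2s}=1$. For any fixed $\theta$, the exponent of the boundary tends to the parametric value $1$ as $p\to0$. In the other direction, if $p=1/2$ and $\theta>2^{-1/4}$, then $s>2/3$. On the boundary the test then uses about $n^{2s/(2-s)}\gg n$ cells, almost all of them empty, and Theorem B still applies.\hfill$\diamondsuit$

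\end{document}
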